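# Knowledge Sharing under Duplication: The Tight Range in 2-Connected Graphs and a Square-Root Threshold for Sums in Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational agent can pose as several agents when the others know only that the network size $n$ lies in a range $[\alpha,\beta]$. We ask how wide this range may be if Knowledge Sharing with $k$ outputs is to have an equilibrium. We use the synchronous model of Afek, Rafaeli and Sulamy, with uniform inputs, a large ID space, and one cheater who wants one particular output.

We first give an algorithm for all 2-connected graphs against which nothing is gained by posing as at most $n$ agents. This answers an open question, and makes $\beta\le 2\alpha-1$ the exact condition for an equilibrium to exist for all $k$ and all priors on such graphs.

We then determine the dependence on $k$ for the sum modulo $k$ in oriented rings of uniformly distributed size. For $k\ge3$ the threshold is
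$$\beta=2\alpha+\bigl(c+O(k^{-1/14})\bigr)\frac{\alpha}{\sqrt k}+O(1).$$
Here $c=\pi/2$ if the cheater must fix its number of identities in advance, as earlier work assumes, and $c=\sqrt2$ if it need not. The earlier analysis gives a margin of order $\alpha/k$ only. The impossibility half holds for every Knowledge Sharing function.

## 1 Introduction

In Knowledge Sharing, the agents of a network must agree on a function of their private inputs. The function has $k$ equally likely values, and each agent has a favorite one. When the network size $n$ is known, there are algorithms from which no agent wishes to deviate [2]. When it is not, an agent may invent identities, an instance of the Sybil attack [9].

Afek, Rafaeli and Sulamy [4] showed that equilibrium is impossible if nothing is known about $n$. For rings they gave an algorithm that withstands up to $n$ identities, and they stated that the widest admissible range $[\alpha,\beta]$ has $\beta=2\alpha-2$. The full version, with Mansour [3], gives equilibrium in rings for $\beta\le2\alpha-1$. It asks for an algorithm that withstands $n$ identities in general graphs. We provide one.

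The bound $2\alpha-1$ concerns all $k$ at once. For a given $k$ the range can be wider, because a cheater who invents many identities risks exceeding $\beta$. The calculation in [4, Appendix B.1] weighs this risk against the payoff of an undetected cheater with more than $n$ identities. With that payoff set to 1, it allows $\beta$ up to $2\alpha+2\alpha/(k-2)+O(1)$.

For the sum modulo $k$, we show that near the threshold an algorithm can hold such a cheater to a payoff of order $1/\sqrt k$. This widens the margin above $2\alpha$ by a factor of order $\sqrt k$. We also prove that no algorithm does better, and the two bounds have the same leading constant as $k$ and $\alpha/\sqrt k$ grow.

Finally, [4] assumes that mapping the network forces the cheater to choose its duplication at the start. A cheater can, however, keep inventing identities while the map is being built. We therefore treat both the *committed* cheater of [4] and a *free* cheater, who may use any strategy. Table 1 lists the results.

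| Setting | Earlier work [3, 4] | This paper |
|---|---|---|
| At most $n$ identities | equilibrium in rings | equilibrium in all 2-connected graphs |
| All $k$ | $\beta\le2\alpha-1$ suffices in rings | exact bound $2\alpha-1$ for the class of 2-connected graphs |
| $k\ge3$, committed cheater* | margin about $2\alpha/(k-2)$ | margin $(\pi/2+o(1))\,\alpha/\sqrt k+O(1)$, tight |
| $k\ge3$, free cheater* | | margin $(\sqrt2+o(1))\,\alpha/\sqrt k+O(1)$, tight |

*Table 1. The margin is $\beta-2\alpha$, and $o(1)$ refers to $k\to\infty$. Starred rows concern oriented rings with a uniform prior, and our algorithms for them compute the sum modulo $k$.*

### 1.1 Related Work

Abraham, Dolev and Halpern [1] studied leader election among rational agents, and Afek et al. [2] introduced the Knowledge Sharing building block. Besides [3, 4], the closest work is by Bank, Sulamy and Waserman [6], where a small ID space deters duplication. Asynchronous networks are treated in [14, 15].

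Several of our tools are known. Lemma 3.1 is the product rule for parallel repetition of interactive proofs [10]. In coin flipping it corresponds to Kitaev's bound and its multiparty extension [5]. We use Shamir's secret sharing [13], Chaum's cancelling pads [7], and the idea of sharing all inputs before opening any [8]. Simultaneous exchange of messages is a standard device in this area [1, 4]. Limits on the power of a dishonest half or majority, including square-root bounds, are known for random selection [11, 12]. Here the output must in addition equal a prescribed function of the inputs, and the cheater's chances must be balanced across all possible network sizes.

## 2 Model

The network is a simple 2-vertex-connected graph with $n$ agents and private links. Rounds are synchronous: a message sent in a round can depend only on messages received in earlier rounds. Messages are finite strings, and agents have private coins and unlimited computing power. Rings are oriented, as in the algorithm of [4].

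The agents know integers $3\le\alpha\le\beta$ with $n\in[\alpha,\beta]$, and they have a prior on the network. The prior is *uniform* if $n$ is uniform on $[\alpha,\beta]$ given any agent's initial information. We write
$$N=\beta-\alpha+1,\qquad s=\beta-2\alpha,\qquad \ell=\alpha-1 .$$
Each agent has an ID, an input and a preferred output. IDs are drawn uniformly without repetition from $\{1,\dots,L\}$ with $L\ge\beta^3$, which makes precise the large ID space of [4]. Inputs and preferences are independent and uniform.

### 2.1 Knowledge Sharing

Inputs come from a finite set $\Sigma$. For each size $m$, a function $q_m$ maps the inputs, listed in order of ID, to a fixed set of $k\ge2$ outputs. It has the *Full Knowledge* property: if one input is uniform and the others are fixed, the output is uniform. The main example is the sum modulo $k$, with $\Sigma=\mathbb Z_k$.

When all agents follow the algorithm on a network with size in $[\alpha,\beta]$, each must output $q_n$ of the inputs with probability 1.

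### 2.2 Equilibrium and Duplication

An agent with preference $p$ *wins* if all agents output $p$. Its utility is 1 if it wins and 0 otherwise, so following the algorithm yields expected utility $1/k$.

**Definition 2.1.** An algorithm is an *equilibrium* if no agent, whatever its initial information, has a strategy that wins with probability above $1/k$ while the others follow the algorithm.

This is Bayes–Nash equilibrium, and it includes deviations that begin in later rounds. We call the deviating agent the *cheater* and the other $h=n-1\ge\ell$ agents *honest*. The honest agents induce a connected graph. An honest agent that *fails* outputs $\bot$, and then the cheater loses.

A *mapping stage* is a deterministic procedure that uses only IDs. When everyone follows it, it ends at a common round with each agent holding the *map*, that is, the network labeled by IDs. If the honest agents obtain a common map with $m=h+d$ vertices, we say that the cheater has $d$ *identities*.

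* In the **committed model** [4], algorithms begin with a mapping stage. The cheater chooses $d$ before the first round and loses unless it ends that stage with $d$ identities. It is otherwise unrestricted.
* In the **free model**, neither the algorithm nor the cheater is restricted.

## 3 Impossibility With Partial Knowledge

All networks in this section are rings, and $q$ is arbitrary. Fix an algorithm and an output $p$, and put $\eta=1/(2\beta)$.

### 3.1 Arbitrary Priors

An *arc* is a path of honest agents whose two outer links are held by an outside party. Its hidden state, which may include its length, is drawn from a given distribution. The *value* of the arc is the supremum, over strategies of the outside party, of the probability that all agents of the arc output $p$.

**Lemma 3.1** (cf. [5, 10]). *If one party holds the outer links of independent arcs $A_1,\dots,A_\nu$, the probability that all their agents output $p$ is at most the product of their values.*

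*Proof.* Fix the party's coins and require the outputs by round $T$. The general claim follows by averaging and letting $T\to\infty$.

Let $\tau$ be a transcript of the outer links of $A_i$ up to some round. Consider parties that interact with $A_i$ alone and begin by sending the incoming messages of $\tau$. Let $U_i(\tau)$ be the supremum, over such parties, of the probability that $A_i$ sends the outgoing messages of $\tau$ and all its agents output $p$ by round $T$. For any next incoming messages $x$,
$$\sum_y U_i(\tau,x,y)\le U_i(\tau),$$
where $y$ ranges over the next outgoing messages. Indeed, a party can send $x$, observe $y$, and continue nearly optimally for that $y$.

We claim that the joint run produces transcripts $\tau_1,\dots,\tau_\nu$ of equal length and succeeds with probability at most $\prod_iU_i(\tau_i)$. At length $T$ this follows from independence. Shorter transcripts determine the party's next messages $x_i$, so backward induction bounds the probability by
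$$\sum_{y_1,\dots,y_\nu}\prod_iU_i(\tau_i,x_i,y_i)\le\prod_iU_i(\tau_i).$$
The empty transcripts give the lemma. ∎

**Theorem 3.2.** *Let $n_1,\dots,n_\nu$ be independent samples from any prior on the ring size. Let $V$ be the supremum of the winning probability of a free cheater who prefers $p$, over its strategies and initial information. Then*
$$V^\nu\ge\frac{1-\eta}{k}\,\Pr[n_1+\dots+n_\nu\le\beta].$$

*Proof.* Take an arc of $n-1$ agents, with $n$ drawn from the prior and with random IDs, inputs and preferences. A cheater who ignores its own ID faces this arc on average over that ID. So the arc has value at most $V$.

Join $\nu$ independent copies into a ring, placing one new, independently drawn agent between consecutive copies. The ring has size $n_1+\dots+n_\nu$. Given sizes with sum at most $\beta$, the IDs are distinct except with probability at most $\binom\beta2/L\le\eta$. If they are distinct and everyone follows the algorithm, all agents output $p$ with probability $1/k$. The $\nu$ new agents together form one outside party, so Lemma 3.1 applies. ∎

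**Corollary 3.3.** *For any prior on rings, an equilibrium in the free model requires $(1-\eta)\Pr[n_1+n_2\le\beta]\le1/k$.*

*Proof.* Take $\nu=2$ and use $V\le1/k$. ∎

Theorem 3.2 also quantifies the impossibility result of [4]. Suppose the prior has mean $\bar n\le\beta/2$, and take $\nu=\lfloor\beta/(2\bar n)\rfloor$. Markov's inequality gives $V\ge(3k)^{-1/\nu}$. Thus, for fixed $k$, the cheater's winning probability tends to 1 as $\beta/\bar n\to\infty$.

### 3.2 The Uniform Prior

We use the identity
$$\sum_{i=0}^{J-1}\cos((2i+1)\theta)=\frac{\sin 2J\theta}{2\sin\theta}.\tag{1}$$

**Theorem 3.4.** *Suppose $s\ge0$ and there is an equilibrium for rings with the uniform prior. Then $s+1<cN/\sqrt k$, where $c=\sqrt2$ in the free model and $c=\pi/2$ in the committed model.*

*Proof.* **Free model.** We have $\Pr[n_1+n_2\le\beta]=(s+1)(s+2)/(2N^2)$ and $(1-\eta)(s+2)>s+1$. Corollary 3.3 gives $(s+1)^2<2N^2/k$.

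**Committed model.** Let $n,e\ge\alpha$ with $n+e\le\beta$. Divide a ring of size $n+e$ into an arc $A$ of $n-1$ agents, an arc $A'$ of $e-1$ agents, and two agents separating them. Fix all IDs and run the mapping stage honestly.

The inputs, preferences and coins have not yet been used, so the arcs are independent. By Lemma 3.1, their values from this point on satisfy $V_AV_{A'}\ge1/k$. Let $W(n,e)$ be the mean of $V_A$ over the IDs. The mean of $V_{A'}$ is then $W(e,n)$. For positive numbers $\psi_n,\psi_e$, the AM–GM inequality gives
$$\psi_e^2W(n,e)+\psi_n^2W(e,n)\ge2\psi_n\psi_e/\sqrt k.\tag{2}$$

For $e\in[\alpha,\beta-\alpha]$, consider a cheater who commits to $d=e+1$. It runs the mapping stage faithfully as a path of $d$ agents with random distinct IDs. If $n+e\le\beta$, these avoid the honest IDs with probability at least $1-\eta$. In that event the map is uniformly labeled, on average over the cheater's true ID. The cheater learns the map and can then win with probability arbitrarily close to $V_A$. Equilibrium therefore requires
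$$\sum_{n=\alpha}^{\beta-e}W(n,e)\le\frac{N}{(1-\eta)k}.\tag{3}$$

Choose $\theta=\pi/(4s+6)$ and $\psi_n=\cos((2(n-\alpha)+1)\theta)>0$ for $n\in[\alpha,\beta-\alpha]$. Since $(2s+3)\theta=\pi/2$, identity (1) gives $\sum_{n=\alpha}^{\beta-e}\psi_n=\psi_e/(2\sin\theta)$. Multiply (3) by $\psi_e^2$ and sum over $e$. The set of pairs $(n,e)$ is symmetric, so (2) yields
$$\frac{N}{(1-\eta)k}\sum_e\psi_e^2\ \ge\ \frac1{\sqrt k}\sum_{n+e\le\beta}\psi_n\psi_e\ =\ \frac{1}{2\sqrt k\sin\theta}\sum_e\psi_e^2 .$$
Using $\sin\theta\le\theta$, we get $N/\sqrt k\ge(1-\eta)(2s+3)/\pi>2(s+1)/\pi$. ∎

## 4 Algorithms

We describe the building blocks, then an algorithm for general graphs, and then one for sums in rings. The proofs are in Appendix A.

### 4.1 Building Blocks

There are two mapping stages.

**Map** (general graphs). Neighbors exchange IDs. Each agent then floods a record consisting of its ID and its neighbors' IDs. Once it holds a record for every ID mentioned, it has a map $H$, with $m$ vertices, say. It keeps forwarding until round $m$ and sends $H$ to its neighbors in round $m+1$. It fails unless all of the following hold:

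* the map was complete by round $m$;
* the records, including its own, consistently describe a simple 2-connected graph with $m\in[\alpha,\beta]$;
* every neighbor sends it the same map in round $m+1$.

**Circulate** (rings). In round 1 each agent sends its ID clockwise. In rounds $2,\dots,\beta$ it passes on clockwise what it last received from the other side. Let $m$ be the first round in which its own ID returns. Its map is the oriented ring spelled by the first $m$ IDs received. Neighbors compare maps in round $\beta+1$. An agent then fails unless $m\in[\alpha,\beta]$, these IDs are distinct, and the maps agree.

A mapping stage *succeeds* if every honest agent completes it without failing. By connectivity, the honest agents then hold the same map, which contains them and all links between them. Let $S$ be the set of its $d$ other vertices. We allow $d=0$, which occurs if the cheater poses as a link.

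After the mapping stage, a failed check changes only an agent's final output. The agent continues to send as prescribed, and it reads missing or malformed messages as default values.

**Announce.** A value is forwarded from its source along a canonical spanning tree of $H$ for $m$ rounds. Neighbors then compare their copies and fail on a mismatch. If no honest agent fails, they all hold the same value, and it is the true one when the source is honest.

The remaining blocks work over a prime field determined by the map. It is large enough to encode the secrets and has more than $M$ elements, where $M$ is defined below.

**Transmit** a value $x$ from $v$ to $w\ne v$. Each agent $u$ sends a fresh uniform *pad* over each of its links. It sets $\mu_u$ to the sum of the pads sent minus the sum of those received. Every $u\notin\{v,w\}$ announces $\mu_u$, and $v$ announces $\mu_v+x$. Agent $w$ recovers $x$ by adding $\mu_w$ to these announcements. Transmission to oneself needs no messages.

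Secrets are shared among *holders* $P_1,\dots,P_M$. Each holder is a vertex of $H$ or a pair of adjacent vertices, and repetitions are allowed.

**Seal** a secret $x$ with threshold $t$. The owner picks a uniform polynomial $F$ of degree less than $t$ with $F(0)=x$. If $P_i$ is a vertex, the owner transmits the share $F(i)$ to it. If $P_i$ is a pair, the owner splits $F(i)$ into two uniformly random summands and transmits one to each member.

**Open.** In the first round, the members of each pair swap summands, and each computes the share. The member of each holder with the least ID then announces its share. Every agent checks that the announced shares agree with those it holds and lie on a polynomial of degree less than $t$. The result is the constant term of that polynomial. The owner checks that it equals the secret.

All instances of Seal run in parallel, with separate messages and independent coins.

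### 4.2 Knowledge Sharing in 2-Connected Graphs

A cheater with $n$ identities owns a majority of the vertices of the map. We therefore give the shares to edges, chosen so that most of them have an honest end.

**Algorithm 1.**

1. Run Map. In a ring, Circulate may be used instead.
2. For each vertex $v$, take a canonical spanning tree $T_v$ of $H-v$. The holders are the edges of all these trees, with repetition, so $M=m(m-2)$.
3. Each agent seals its input with threshold $\lfloor M/2\rfloor+1$.
4. Open all inputs simultaneously. Check that they lie in $\Sigma$, and output $q_m$ of them.

With Map, an honest run takes $O(n)$ rounds and polynomially many messages.

**Theorem 4.1.** *Fix any 2-connected network and any $q$ with the Full Knowledge property. Conditioned on any successful mapping stage with $d\le n$, a cheater wins Algorithm 1 with probability at most $1/k$.*

With Map, neither the algorithm nor this theorem needs a bound on $n$, since the test $m\in[\alpha,\beta]$ can be omitted. This answers the question in [3].

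### 4.3 Sums in a Ring

The next algorithm limits a cheater who holds a majority. Twelve *dealers* each hold back one random digit of the sum, in base about $k^{1/12}$. With high probability, six dealers are honest. A cheater in the majority must then guess six digits. A cheater in the minority can alter at most six. Sealed lists of candidates for each digit let us trade one probability against the other.

Assume
$$k\ge144,\qquad \ell/\beta\ge\tfrac12-k^{-1/2},\tag{4}$$
and put
$$b=\lfloor k^{1/12}\rfloor,\qquad g=\lfloor(\sqrt k/12)^{1/3}\rfloor,\qquad\rho=1+b/g=1+O(k^{-1/12}).$$
A *profile* consists of integers $b_{m,t}\in[1,b]$, for $m\in[\alpha,\beta]$ and $\lceil m/2\rceil\le t\le m$. They must be nonincreasing in $t$ and equal to 1 for $t>m-\ell$.

**Algorithm 2** (sum modulo $k$, for a given profile).

1. Run Circulate. Number the vertices $0,\dots,m-1$ clockwise from the least ID. Vertex $i$ *owns* the interval $[i/m,(i+1)/m)$ of $\mathbb R/\mathbb Z$. The holders are the $m$ single vertices.
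2. The owners of $0$, $1/3$ and $2/3$ each announce a uniform digit in base $g$. The digits form a number $\omega\in\{0,\dots,g^3-1\}$. For $j=0,\dots,11$, dealer $j$ is the owner of $(j+\omega/g^3)/12$. One agent may serve as several dealers.
3. Dealer $j$ orders $\{0,\dots,b-1\}$ uniformly at random. Its digit $z_j$ is the first element, and its *list* $Z_{j,t}$ is the unordered set of the first $b_{m,t}$ elements. An agent's *masked input* is its input minus $\sum z_jb^j$ modulo $k$, where the sum is over the digits it deals.
4. Seal each masked input with threshold $\lfloor m/2\rfloor+1$, and each list $Z_{j,t}$ with threshold $t$.
5. Open the masked inputs and check that they lie in $\mathbb Z_k$. Let $Y$ be their sum.
6. Then open the lists. Check that each dealer's lists are nested subsets of $\{0,\dots,b-1\}$ of the prescribed sizes. Read $z_j$ from the singleton $Z_{j,m}$, and output $Y+\sum_jz_jb^j\bmod k$.

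In an honest run the masks cancel, so the output is correct.

**Theorem 4.2.** *Assume (4). Conditioned on any successful run of Circulate with $m=h+d$, a cheater wins Algorithm 2 with probability at most*
$$\frac1k\ \text{ if }d<\ell,\qquad\frac{\rho\,b_{m,h}^6}{k}\ \text{ if }d<h,\qquad\frac{\rho}{b_{m,d}^6}\ \text{ if }d\ge h.$$

## 5 How Wide May the Range Be?

We now combine the algorithms with the impossibility results. The proofs are in Appendix B. In the terminology of [4], the first theorem says that Knowledge Sharing in 2-connected graphs is $(2\alpha-1)$-bound.

**Theorem 5.1.** *The following hold in both models. If $\beta\le2\alpha-1$, there is an equilibrium for every $k$, every $q$ and every prior on 2-connected graphs. If $\beta\ge2\alpha$ and $k\ge3N^2$, there is none for any $q$ on rings with the uniform prior.*

Our main theorem gives the dependence on $k$.

**Theorem 5.2.** *Consider oriented rings with the uniform prior, and let $k\ge3$. Put $c=\pi/2$ in the committed model and $c=\sqrt2$ in the free model. There is an absolute constant $K$ such that:*

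*(a) For every $q$, there is no equilibrium if*
$$\beta\ge2\alpha-1+\frac{c\,\alpha}{\sqrt k-c}.$$

*(b) For the sum modulo $k$, there is an equilibrium if*
$$\beta\le2\alpha-4+\bigl(c-Kk^{-1/14}\bigr)\frac{\alpha}{\sqrt k}.$$

For $k=2$, every finite range admits an equilibrium in rings against a committed cheater [4]. Part (a) shows that this is false for every $k\ge3$. For $k=2$ the result extends in two directions.

**Corollary 5.3.** *Let $k=2$ and let the prior be uniform on any finite range. For every $q$, there is an equilibrium in oriented rings in the free model, and in 2-connected graphs in the committed model.*

## 6 Discussion

A majority of the identities need not give a cheater control of the output. For sums in rings, near the threshold, its power is governed by the product bound of Lemma 3.1, which Algorithm 2 nearly attains. The gap between $\pi/2$ and $\sqrt2$ also shows that commitment is a real assumption: for large $k$ and $\alpha/\sqrt k$, no mapping stage can enforce it.

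Several questions remain open.

1. What is the threshold ratio $\beta/\alpha$ for a fixed $k\ge3$? Our bounds meet only as $k$ grows.
2. Does Theorem 5.2(b) hold for every Full Knowledge function? Algorithm 2 uses additivity.
3. Is a margin of order $\alpha/\sqrt k$ attainable in general graphs against a committed cheater?
4. How does the threshold change when an agent is satisfied by several outputs?

## Appendix A: Algorithms

Fix the cheater's initial information and coins. Also fix the messages sent before Seal, and assume that no honest agent has failed by then. These messages do not depend on the honest inputs.

An instance of Seal with threshold $t$ is *hidden* if its owner is honest and fewer than $t$ holders lie inside $S$. It is *bound* if its owner is in $S$ and at least $t$ holders have an honest member.

### A.1 Sealing and Opening

**Lemma A.1.** *Let $\mathcal H$ be a set of hidden instances. Fix the honest secrets and coins of all other instances. Consider the cheater's messages up to and including the first round of Open of any instance in $\mathcal H$. Their joint distribution does not depend on the secrets of $\mathcal H$.*

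*Proof.* These messages are determined by what the cheater receives before that round. It suffices to generate what it receives in an instance of $\mathcal H$, before Open, without using the secret.

First consider a transmission to an honest agent $w$. Root a spanning tree of the honest agents at $w$, using only actual links between them. Fix all pads except those sent from a child to its parent in this tree. The cheater does not see the unfixed pads, and its own pads are independent of them.

The map from the unfixed pads to the values $\mu_u$, for honest $u\ne w$, is a bijection, as one sees by solving from the leaves upward. So the honest announcements are uniform and independent of the fixed pads, whatever value is transmitted. All further honest messages in this transmission only relay or compare announcements.

A transmission to a vertex of $S$ can be generated from the transmitted value and fresh pads. The values transmitted to $S$ consist of single summands from pairs with one honest member, and of at most $t-1$ whole shares, possibly split into summands. The single summands are independent and uniform. So are any $t-1$ values of $F$ at distinct nonzero points, whatever $F(0)$ is. Hence none of this requires the secret. ∎

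**Lemma A.2.** *If no honest agent fails, an instance with an honest owner opens to its secret, and a bound instance opens to a value $x^*$ defined as follows. The value $x^*$ is a function of the honest coins of that instance and of the cheater's messages through the first round of its Open. If all holders are single vertices, the messages through the end of Seal suffice.*

*Proof.* If no honest agent fails, all of them see the same announced shares and obtain the same result. An honest owner checks this result.

For a bound instance, choose $t$ holders with an honest member, and one such member in each. Let $x^*$ be the constant term of the polynomial of degree less than $t$ through the shares these members compute. This defines $x^*$ in every run, with the stated dependence. If the checks pass, the announced polynomial agrees with this one at $t$ points, so the two are equal. ∎

### A.2 Proof of Theorem 4.1

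We first show that fewer than $M/2$ holders lie inside $S$. This is clear for $d\le1$. For $d\ge2$, the tree $T_v$ has at most $d-2$ edges inside $S$ if $v\in S$, and at most $d-1$ otherwise. Since $d\le n$ means $d\le(m+1)/2$, the total is at most
$$d(d-2)+(m-d)(d-1)=(m-1)d-m\le\frac{m^2-1}{2}-m=\frac{M-1}{2}.$$

Thus every instance with an honest owner is hidden, and every other instance is bound. All are opened simultaneously. By Lemmas A.1 and A.2, the values $x^*$ of the vertices in $S$ are jointly independent of the honest inputs.

The cheater can win only if $q_m$, applied to the honest inputs and these values, equals its preference. By the Full Knowledge property, that event has probability $1/k$. ∎

### A.3 Proof of Theorem 4.2

**The dealers.** Let $\varphi$ be the number of indices $j$ whose dealer is in $S$. The honest agents are consecutive on the map, and $h/m\ge\ell/\beta$. By (4), they own an interval $[x,x+\frac12-k^{-1/2})$, where $x$ is determined before step 2.

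For each $\omega$, exactly six of the twelve dealer points lie in $[x,x+\frac12)$. The difference of the two intervals is half-open and has length $k^{-1/2}\le1/(12g^3)$. It therefore contains at most one multiple of $1/(12g^3)$, and such a multiple arises from just one pair $(j,\omega)$. Hence $\varphi\le6$ for all $\omega$ with at most one exception, for which $\varphi\le7$.

The honest interval has length above $1/3$, so one digit of $\omega$ is chosen honestly. The probability that step 2 ends without failure at the exceptional value is thus at most $1/g$. Now condition on a run of step 2 without failure, and let $p$ be the cheater's preference.

**Case $d<h$.** Here $d<\lceil m/2\rceil$, so all instances with honest owners are hidden. Also $h\ge\lfloor m/2\rfloor+1$, so the cheater's masked inputs and its lists $Z_{j,h}$ are bound. By Lemmas A.1 and A.2, their values $x_v^*$ and $Z^*_{j,h}$ are determined at the end of Seal and are jointly independent of the honest inputs.

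Let $X$ be the sum of the honest inputs. If the cheater wins, these values are well formed and
$$p\equiv X+\sum_{v\in S}x_v^*+\sum_{j:\ \text{dealer }j\in S}z_jb^j\pmod k$$
for some digits $z_j\in Z^*_{j,h}$. So the uniform value $X$ must fall in an independent set of size at most $b_{m,h}^{\varphi}$. This has probability at most $b_{m,h}^{\varphi}/k$.

Averaging over step 2 gives at most $(1+b/g)\,b_{m,h}^6/k$. If $d<\ell$, then $d<h$ and $h>m-\ell$. In that case $b_{m,h}=1$, and the bound is $1/k$ for every $\varphi$.

**Case $d\ge h$.** Let $\mathcal H$ consist of the honest lists with thresholds $t>d$. These instances are hidden. Condition on the honest secrets and coins of all other instances.

The inputs are uniform, so the honest masked inputs are independent of the dealers' orderings. Under our conditioning, the honest digits $z_j$ are therefore independent and uniform on the sets $Z_{j,d}$. The value of $Y$ at a fixed honest agent is determined before $\mathcal H$ is opened, by the conditioned data and the cheater's messages. By Lemma A.1, it is independent of the honest digits.

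Since $b^{12}\le k$, at most one digit vector satisfies $Y+\sum_jz_jb^j\equiv p\pmod k$. The $12-\varphi$ honest digits match it with probability at most $b_{m,d}^{-(12-\varphi)}$. Averaging over step 2 gives at most $(1+b/g)\,b_{m,d}^{-6}$. ∎

## Appendix B: How Wide May the Range Be?

### B.1 Proof of Theorem 5.1

If $\beta\le2\alpha-1$, a successful mapping stage has $d=m-n+1\le2\alpha-n\le n$, so Theorem 4.1 applies. If $\beta\ge2\alpha$ and $k\ge3N^2$, then $cN/\sqrt k<1\le s+1$ for both values of $c$. Theorem 3.4 then excludes an equilibrium. ∎

### B.2 What a Free Cheater Gains During Circulate

The next lemma rests on one observation: a cheater who takes few identities must fix their number before it learns the ring size.

**Lemma B.1.** *Let $s\ge0$ and let the prior be uniform. Suppose that, conditioned on any successful mapping stage, the winning probability is at most $P$ in all cases, at most $P/2$ if $d<h$, and at most $1/k$ if $d<\ell$. Then a committed cheater wins with probability at most*
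$$\max\left\{\frac1k,\ \frac{P(s+4)}{2N}\right\}.$$
*The same holds for a free cheater in a ring if the mapping stage is Circulate.*

*Proof.* Consider a free cheater, and fix its initial information and coins. Draw distinct IDs $y_1,\dots,y_{\beta-1}$, different from the cheater's, independently of $h$. Give $y_1,\dots,y_h$ to the honest agents in counter-clockwise order from the cheater. Conditioned on this sequence, $h$ is still uniform on its $N$ values.

The agent with ID $y_1$ first receives $y_2,\dots,y_h$ and then the cheater's clockwise messages. So, if Circulate succeeds, $d+1$ is the first round in which the cheater sends $y_1$ clockwise.

Imagine a run in which the cheater receives $y_r$ in every round $r<\beta$. Let $d^*+1$ be the first round, at most $\beta$, in which it sends $y_1$ clockwise in that run. Put $d^*=\infty$ if there is none. In the real run the cheater receives the same messages through round $h$, so it sends the same messages through round $h+1$. Whenever the mapping succeeds, it follows that
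$$d=d^*\ \text{ if }d^*\le h,\qquad d>h\ \text{ if }d^*>h.\tag{5}$$
For a committed cheater, (5) holds in any network, with $d^*$ the number it chose. In both cases $d^*$ does not depend on $h$.

If $d^*<\ell$, then $d=d^*$ for every $h$, and the winning probability is at most $1/k$. Otherwise put $D=\min\{d^*,\beta/2\}\ge\ell$. The values of $h$ for which the mapping can succeed are of two kinds.

* If $h\le d^*$, then $d\ge h$, so $2h\le\beta$. There are at most $D-\ell+1$ such values, each with winning probability at most $P$.
* If $h>d^*$, then $d=d^*<h\le\beta-d^*$. There are at most $\beta-2D$ such values, each with winning probability at most $P/2$.

The sum of these probabilities is at most $P(\beta/2-\ell+1)=P(s+4)/2$. Dividing by $N$ proves the lemma. ∎

### B.3 Proof of Theorem 5.2

**Part (a).** For $k\ge3$ we have $\sqrt k>c$. The hypothesis gives $s\ge0$ and $(s+1)(\sqrt k-c)\ge c\alpha$. Since $N=\alpha+s+1$, this says $s+1\ge cN/\sqrt k$. Theorem 3.4 excludes an equilibrium.

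**Part (b).** If $s<0$, use Theorem 5.1. So assume
$$s\ge0,\qquad s+4\le(c-Kk^{-1/14})\,\alpha/\sqrt k.\tag{6}$$
For $K$ large enough, this forces $k\ge144$. It also gives $s+2\le2\alpha/\sqrt k\le\beta/\sqrt k$. Since $\ell/\beta=\frac12-\frac{s+2}{2\beta}$, condition (4) holds. We run Algorithm 2 with a profile suited to the model.

*Free model.* Let $b_{m,t}=\lfloor(k/2)^{1/12}\rfloor$ for $t\le m-\ell$, and let $B$ be the sixth power of this number. Then
$$B^2\le k/2,\qquad B=(1-O(k^{-1/12}))\sqrt{k/2}.$$
Since $B/k\le1/(2B)$, Theorem 4.2 gives the hypotheses of Lemma B.1 with $P=\rho/B$. The algorithm is therefore an equilibrium provided that
$$s+4\le\frac{2BN}{\rho k}=\bigl(\sqrt2-O(k^{-1/12})\bigr)\frac N{\sqrt k}.$$
As $N\ge\alpha$, this follows from (6) for large enough $K$.

*Committed model.* We adapt the weights from the proof of Theorem 3.4. Put
$$\gamma=k^{-1/14},\qquad\sigma=\beta-2\ell=s+2,\qquad\theta=\frac{(1-\gamma)\pi}{4\sigma+6}.$$
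For $\ell\le i\le\beta-\ell$, let $\psi_i=\cos((2(i-\ell)+1)\theta)$. These numbers decrease in $i$ and satisfy $1\ge\psi_i\ge\sin(\gamma\pi/2)\ge\gamma$. For $\lceil m/2\rceil\le t\le m-\ell$, define
$$b_{m,t}=\left\lfloor\left(\sqrt k\,\psi_t/\psi_{m-t}\right)^{1/6}\right\rfloor .$$

The quantity inside the floor decreases in $t$. It lies between $k^{1/12}\gamma^{1/6}=1/\gamma$ and $k^{1/12}$. So this is a profile, and rounding multiplies each entry by at least $1-\gamma$.

A cheater who commits to $d<\ell$ wins with probability at most $1/k$. One who commits to $d>\beta-\ell$ always loses. For the remaining $d$, the mapping can succeed only if $\ell\le h\le\beta-d$. Whether $d<h$ or $d\ge h$, Theorem 4.2 then bounds the winning probability by
$$\frac{\rho}{(1-\gamma)^6\sqrt k}\cdot\frac{\psi_h}{\psi_d}.$$

The angles $2(\beta-d-\ell+1)\theta$ and $(2(d-\ell)+1)\theta$ sum to $(2\sigma+3)\theta\le\pi/2$. Hence (1) gives
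$$\sum_{h=\ell}^{\beta-d}\frac{\psi_h}{\psi_d}\le\frac1{2\sin\theta}\le\frac1{2\theta}+\frac1\pi\le\frac{2(s+4)}{(1-\gamma)\pi},$$
where we used $1/\sin\theta-1/\theta\le1-2/\pi$ on $(0,\pi/2]$.

Each $h$ has probability $1/N$. So the cheater wins with probability at most $1/k$ provided that
$$s+4\le\frac\pi2\cdot\frac{(1-\gamma)^7}{\rho}\cdot\frac N{\sqrt k}=\Bigl(\frac\pi2-O(k^{-1/14})\Bigr)\frac N{\sqrt k}.$$
This too follows from (6) for large enough $K$. ∎

### B.4 Proof of Corollary 5.3

By Theorem 5.1 we may assume $s\ge0$. Run Algorithm 1, using Circulate in rings. By Theorem 4.1 with $k=2$, the hypotheses of Lemma B.1 hold with $P=1$. Since $\alpha\ge3$, we have $N=\alpha+s+1\ge s+4$. The cheater therefore wins with probability at most $1/2$. ∎
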